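# Exponential learning curves for periodic parabolic systems with polynomial nonlinearity in unknown rough media (with a comparison to DeepONet)

Claude

*Autonomous unpublished manuscript*

## Abstract

The training data of a neural operator are expensive, so the decay of its error with the number $n$ of training pairs is of central interest. In their comparison of DeepONet and the Fourier neural operator (FNO), Lu et al. [1] asked for an architecture whose error keeps decaying exponentially in $n$. We give one for semilinear parabolic systems $a(x)\partial_tu=\Delta u+F$ on the torus whose solutions satisfy an a priori bound. Both $a$ and $F$ are unknown, and their dependence on $x$ is only bounded and measurable. The data are full-field pairs $(u(0),u(T))$, with independent Gaussian initial states of finite smoothness. The architecture is a continuous-depth FNO with position-dependent weights and bounded hidden states.

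If $F$ is a polynomial of bounded degree in the state, then with probability $1-Ce^{-cn}$ every such network with training error $\delta$ has error at most $C(e^{-cn}+\delta^\theta)$, uniformly on a Hölder ball of inputs. The bound does not depend on the size of the network, and zero training error implies exact recovery of the operator. Viscous Burgers flow and two-dimensional Navier–Stokes flow are covered. For analytic $F$ the rate is $e^{-cn^\alpha}$, with an explicit $\alpha>0$. In contrast, on Burgers' equation a DeepONet of any size has mean error at least $cn^{-\beta}$ if its first branch layer is dense, has a Gaussian initialization and is trained by (stochastic) gradient descent. The results concern generalization; we do not prove that an optimizer reaches a small training error.

## 1. Introduction

DeepONet [2] and FNO [3] learn the solution operator of a partial differential equation (PDE) from examples. Lu et al. [1] compared them on 16 benchmarks. They also recalled that the error of DeepONet first falls exponentially with the amount of data and later only algebraically. They attributed the change to the finite size of the network, and proposed looking for architectures that keep the exponential rate at every data size.

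Later theory has separated the two architectures in terms of network size [4], but the known rates in $n$ for nonlinear operators on inputs of finite smoothness are algebraic at best; see the survey [5]. Lipschitz operators require exponentially many samples [6]. For classes defined by efficient neural approximation, the mean-square error cannot decay with an exponent better than $1/2$, and no algebraic rate is possible in the uniform norm [7]. Holomorphic operators have algebraic optimal rates [8], and algebraic rates also hold outside the training distribution [9]. Generalization bounds for unknown semilinear parabolic equations are derived in [10].

Sample sizes polylogarithmic in the accuracy are known for *linear* elliptic equations with rough coefficients, when the inputs are designed by the learner [11, 12]. We are not aware of such a result for a nonparametric class of nonlinear evolution equations with independent random inputs.

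Under the assumptions of Section 2, we prove the following.

- For polynomial nonlinearities with measurable coefficients, the uniform error is at most $Ce^{-cn}$ plus a power of the training error. For an exact fit, the number of samples needed does not depend on the accuracy.
- For analytic nonlinearities, the same bound holds with $e^{-cn^\alpha}$.
- On Burgers' equation, DeepONet and POD-DeepONet with rotation-invariant training converge at most algebraically, whatever their size.

The first two results do not follow from counting parameters, since the metric entropy of the class grows like a power of the inverse accuracy. Instead, we read the equation at the final time. There $\Delta u(T)$ is observed, and the only missing field is $\partial_tu(T)$, which is smoother than the coefficients. We show that a few samples, together with a short string of bits describing the missing information, determine the operator. The remaining samples select the string.

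Several ingredients have precedents. The Fredholm structure of inverse problems with final-time data is classical [13], and such data have been used to recover reaction terms [14]. Our bit strings are a form of determining nodes [15]. The exact recovery argument is in the spirit of Sontag's theorem for finitely many parameters [16]. The passage from typical inputs to all inputs is related to dimension-free Remez inequalities [17] and to random self-reducibility [18]. Lower bounds from rotation invariance appear in [19, 20].

Section 2 gives the setting and Section 3 the networks. The theorems are stated in Section 4 and applied to two benchmarks in Section 5. Section 6 is a summary, and all proofs are in the Appendix.

## 2. Operator learning

### 2.1. Input functions

Functions are defined on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and take values in $\mathbb R^{d_u}$. Let $(e_j)$ be the real trigonometric basis, with wave numbers $k_j$. The input measure $\mu$ is the law of
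$$v=\sum_j\sigma_j\xi_je_j,\qquad \xi_j\sim\mathcal N(0,1)\ \text{independent},\qquad \sigma_j\ge c_\mu(1+|k_j|)^{-b},$$
where $c_\mu,b>0$. We fix $s\in(1,2)$ and assume that $\mu(C^{s'})=1$ for some $s'>s$. Matérn fields are the standard example. Errors are measured on
$$K=\{v:\|v\|_{C^s}\le R\},$$
where $R$ is any number with $\mu(K)\ge 9/10$. This ball contains functions rougher than any typical sample.

We also need a slightly larger set. Put $\gamma=(s-1)/5$ and fix $q>d/\gamma$. Let $X=H^{1+4\gamma,q}$ be the Bessel potential space, so that $C^s\subset X\subset C^{1,\gamma}$. Let $B$ be the closed ball of $X$ of radius $C_0R$, where $C_0=C_0(d,d_u,s,q)$ is fixed in Section S4. In particular $K\subset\frac12B$.

### 2.2. Problem setup

Write $\bar u$ for the mean of $u$, let $-\Delta\psi=u-\bar u$, and define
$$Ju=(u,\nabla u,\nabla\psi,\bar u):\mathbb T^d\to\mathbb R^r,\qquad r=(2d+2)d_u.$$
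We consider
$$a(x)\,\partial_tu=\Delta u+F(x,Ju),\qquad u(0)=v,\tag{2.1}$$
and its solution operator $\mathcal G:v\mapsto u(T)$. The term $\nabla\psi$ allows a velocity or an electric field to be determined by $u$.

Given $A,M,\rho>0$, let $Z_\rho$ be the open $\rho$-neighbourhood of $[-A,A]^r$ in $\mathbb C^r$. The class $\mathcal M=\mathcal M(A,M,\rho)$ consists of the *models* $(a,F)$ with the following properties.

- **(M1)** $a$ is a measurable diagonal matrix with diagonal entries in $[1/M,M]$.
- **(M2)** $F(x,\zeta)$ is measurable in $x$, holomorphic in $\zeta\in Z_\rho$, real for real $\zeta$, and bounded by $M$.
- **(M3)** For every $v\in B$, the mild solution exists on $[0,T]$ and $Ju(t,x)\in[-A,A]^r$.

We write $\mathcal M_P$ for the subclass in which $F$ is a polynomial of degree at most $P$ in $\zeta$. We also write $\mathcal G\in\mathcal M$ for the solution operator of a model.

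The operator does not determine the model. For example, $u_t=u_{xx}$ and $u_t=u_{xx}+(2\pi/T)u_x$ have the same $\mathcal G$. Our goal is to learn the operator.

### 2.3. Data

The learner receives $(v_i,\mathcal G(v_i))$, $i=1,\dots,n$, with $v_i\sim\mu$ independent. It sees no intermediate states and no time derivatives. The training error of a candidate $\mathcal G'$ is
$$\mathcal L_n(\mathcal G')=\Big(\frac1n\sum_{i:\,v_i\in K}\|\mathcal G'(v_i)-\mathcal G(v_i)\|_{L^2}^2\Big)^{1/2}.$$
Samples outside $K$ are not used.

## 3. Operator regression networks

### 3.1. DeepONet

A DeepONet has the form
$$\widehat{\mathcal G}(v)(x)=\sum_k b_k(\mathcal Ev)\,t_k(x)+b_0(x).$$
Here $\mathcal Ev\in\mathbb R^m$ is the vector of sensor values. We allow any continuous affine encoder $\mathcal E$, which may depend on the training set. In POD-DeepONet the $t_k$ are computed from the training outputs.

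We call a randomized training procedure *isotropic* if, for each fixed training set, the law of $\widehat{\mathcal G}(v)$ depends on $v$ only through
$$\Pi(v)=\big(\mathcal Ev\cdot\mathcal Ev_1,\ \dots,\ \mathcal Ev\cdot\mathcal Ev_n,\ |\mathcal Ev|^2\big).$$

Suppose that the input enters the branch net through a dense matrix $W$, initialized with i.i.d. centred Gaussian entries independently of the other weights. Then gradient descent and stochastic gradient descent are isotropic, with or without momentum and weight decay. To see this, let $O$ be an orthogonal matrix fixing every $\mathcal Ev_i$. Starting from $W_0O$ instead of $W_0$ replaces each iterate $W_j$ by $W_jO$ and changes no other weight. Moreover, $W_0O$ has the same law as $W_0$. Finally, if $\Pi(v)=\Pi(v')$, then $\mathcal Ev'=O\mathcal Ev$ for such an $O$.

### 3.2. cFNO+: continuous depth and position-dependent weights

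The maps $J$ and $\Delta$ are Fourier multipliers. Consider the residual Fourier layer
$$z\mapsto z+h\,a(x)^{-1}\big[\Delta z+F(x,Jz)\big],\qquad F(x,\zeta)=\sum_k t_k(x)\,b_k(\zeta).$$
The pointwise map $F$ has the branch–trunk form of DeepONet. The functions $a$ and $t_k$ are ReLU networks of arbitrary size. The $b_k$ are polynomials, or networks with an analytic activation.

We tie the weights across layers and use the continuous-depth form, that is, the flow (2.1) up to time $T$. We call this network cFNO+. Related designs are PDE-Net [21] and the implicit FNO [22].

For a network, (M1) and (M2) bound the pointwise maps, and (M3) bounds the hidden states. These conditions involve no labels. They restrict neither the number of parameters nor the oscillation of the trunk nets.

## 4. Theoretical comparison

### 4.1. Exponential convergence

**Theorem 4.1.** *There are $C,c,\theta>0$, depending only on the quantities fixed in Section 2, such that the following holds for every $n\ge1$.*

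*(a) Let $\mathcal G\in\mathcal M_P$. With probability at least $1-Ce^{-cn}$, every $\mathcal G'\in\mathcal M_P$ satisfies*
$$\sup_{v\in K}\|\mathcal G'(v)-\mathcal G(v)\|_{C^1}\le C\big(e^{-cn}+\mathcal L_n(\mathcal G')^\theta\big),$$
*and every $\mathcal G'\in\mathcal M_P$ with $\mathcal L_n(\mathcal G')=0$ equals $\mathcal G$ on $B$.*

*(b) Let $\mathcal G\in\mathcal M$, and put $\alpha=1/\big((4d+6)d_u+10d+2\big)$. With probability at least $1-Ce^{-cn^\alpha}$, every $\mathcal G'\in\mathcal M$ satisfies*
$$\sup_{v\in K}\|\mathcal G'(v)-\mathcal G(v)\|_{C^1}\le C\big(e^{-cn^\alpha}+\mathcal L_n(\mathcal G')^\theta\big).$$

The proof is in Sections S1–S5. The constants do not depend on the target. The bound holds for all candidates simultaneously, so it applies to the output of any optimizer that stays in the class.

**Corollary 4.2.** *Let $\mathcal G\in\mathcal M(A,M,\rho)$, and suppose each label has an arbitrary error of $L^2$ norm at most $\delta$. Put $\mathcal M'=\mathcal M\big(A+\rho/(4\sqrt r),\,2M,\,\rho/4\big)$. For every $\varepsilon>0$, some cFNO+ in $\mathcal M'$ with finitely many parameters has training error at most $\delta+\varepsilon$ against these labels. With probability at least $1-Ce^{-cn^\alpha}$, every such network has uniform error on $K$ at most*
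$$C\big(e^{-cn^\alpha}+(\delta+\varepsilon)^\theta\big).$$
*If the target and the networks have degree at most $P$, this holds with $\alpha=1$.*

### 4.2. 1D Burgers' equation: a lower bound for DeepONet

**Theorem 4.3.** *Let $\mathcal G$ be the time-$T$ solution operator of $u_t+uu_x=\kappa u_{xx}$ on $\mathbb T$, with constant $\kappa>0$, and let $\mu$ be as in Section 2.1. There are $c,\beta>0$, depending only on $\kappa,T,\mu$, such that for every $n\ge1$, every training set of size $n$ and every isotropic procedure,*
$$\int\mathbb E\,\|\widehat{\mathcal G}(v)-\mathcal G(v)\|_{L^2}\,d\mu(v)\ge c\,n^{-\beta}.$$

The proof is in Section S6. The expectation is over the randomness of training. The number of sensors, the sizes of the branch and trunk nets, and the training time are arbitrary.

The obstruction is that two high modes of the input interact to produce a low mode of the output. Viscosity damps this interaction only algebraically, and an isotropic procedure distinguishes at most $n$ input directions.

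## 5. Application to two benchmarks

**Problem setup.** Consider a scalar equation
$$a(x)\partial_tu=\Delta u-U(x,u,\nabla\psi)\cdot\nabla u+f(x,u),$$
with $a$ as in (M1). Let $U$ and $f$ be polynomials with bounded measurable coefficients, and assume $uf(x,u)\le C(1+u^2)$. The maximum principle bounds $u$, and hence $\nabla\psi$. The nonlinearity is then at most $C(1+|\nabla u|)$, so estimate (S1) below and Gronwall's inequality bound $u$ in $X$. Thus the equation belongs to $\mathcal M_P$ for suitable $A$, $M$ and $P$, for every $T$ and $R$.

This covers Burgers' equation and the two-dimensional Navier–Stokes equations in vorticity form,
$$\partial_t\omega+\nabla^\perp\psi\cdot\nabla\omega=\nu(x)\Delta\omega-g(x)\omega+f(x),$$
with unknown measurable viscosity, drag and forcing. After rescaling the period, the input measures used for these equations in [1] satisfy Section 2.1 for every $s\in(1,3/2)$. Their covariances are $625(-\Delta+25)^{-2}$ and $7^{3/2}(-\Delta+49)^{-2.5}$.

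**Results.** Table 1 lists the bounds for the map from the initial state to the state at time $T$.

| Network | Equation | Error |
|---|---|---|
| DeepONet or POD-DeepONet, isotropic training | Burgers, constant viscosity | mean error $\ge cn^{-\beta}$ |
| cFNO+ in $\mathcal M_2$, training error $\delta$ | Burgers or 2D Navier–Stokes, unknown rough medium | uniform error $\le C(e^{-cn}+\delta^\theta)$ |

**Table 1. Dependence of the error on the number of training pairs.** The second row holds with probability at least $1-Ce^{-cn}$.

## 6. Summary

For periodic parabolic systems satisfying (M1)–(M3) with polynomial nonlinearity, exponential convergence can be sustained at all data sizes, even in an unknown rough medium. The error is controlled on a whole ball of inputs and does not depend on the size of the network. For analytic nonlinearities the rate is a stretched exponential. On Burgers' equation, enlarging an isotropically trained DeepONet cannot give an exponential rate.

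The upper bounds concern the continuous-depth network with full-field data. They do not cover rough diffusion in divergence form, and they do not address the cost of optimization. The constants and the exponents $\theta$ and $\beta$ are not explicit. The lower bound does not cover convolutional branch nets or coordinate-wise optimizers such as Adam.

# Appendix

Unless stated otherwise, constants depend only on the quantities fixed in Section 2. We write $X^\sigma=H^{\sigma,q}$, so that $X^{2\gamma}\subset C^\gamma$ and $X^{1+\gamma}\subset C^1$. A subscript $\ell$ denotes convolution in $x$ with a smooth nonnegative mollifier supported in the ball of radius $\ell$.

## S1. Estimates for the flow

In each component, $S(t)=e^{ta^{-1}\Delta}$ is a symmetric Markov semigroup on $L^2(a\,dx)$. By Stein's theorem [23], for each $1<q<\infty$ it is holomorphic and bounded on $L^q(a\,dx)$ in a sector, with angle and bound depending only on $q$. The domain of its generator is $H^{2,q}$, by the Calderón–Zygmund inequality.

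For $|t|\le2T$ in a smaller sector and $0\le\sigma\le\sigma'\le2$, it follows that
$$\|S(t)\|_{X^\sigma\to X^{\sigma'}}\le C|t|^{-(\sigma'-\sigma)/2},\qquad \|S(t)a^{-1}\|_{X^{-\gamma}\to X^{1+\gamma}}\le C|t|^{-1/2-\gamma}.\tag{S1}$$
The first estimate is obtained by interpolation. The second follows from it by duality and the semigroup property, because $S(t)a^{-1}$ is symmetric for the Lebesgue pairing.

**Lemma S1.** *There is $\rho_1>0$ with the following property. For every model in $\mathcal M$, the map $(t,v)\mapsto u(t;v)\in X$ extends holomorphically to*
$$t\in\Sigma=\{zt':0<t'\le T,\ |z-1|<\rho_1\}$$
*and to $v$ in the complex $\rho_1$-neighbourhood of $B$. On this set,*
$$\|u\|_X\le C,\qquad Ju\in Z_{\rho/2},\qquad\|\partial_tu\|_{C^\gamma}\le C|t|^{\gamma-1/2}.$$

*Proof.* We use the standard rescaling of time [24]. Consider
$$y(t)=S(zt)v+z\int_0^tS(z(t-t'))\,a^{-1}F(\cdot,Jy(t'))\,dt'.$$
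For $z=1$ and $v=v_0\in B$, the solution $u_0$ is bounded in $X$ by (M3) and (S1). By Cauchy's estimate, $S(zt)-S(t)$ satisfies the first bound in (S1) with an extra factor $|z-1|$.

Consider the ball $\sup_te^{-\lambda t}\|y(t)-u_0(t)\|_X\le\varepsilon$. If $\lambda$ is large and then $\varepsilon$ is small, we have $Jy\in Z_{\rho/2}$ on this ball and the right-hand side is a $\frac12$-contraction. It maps the ball into itself when $|z-1|$ and $\|v-v_0\|_X$ are small. The iterates are holomorphic in $(z,v)$. By uniqueness, the fixed point depends only on $(zt,v)$, which gives the extension.

The integral equation also gives $\|u(t)-v\|_{L^q}\le C|t|^{1/2+2\gamma}$. Interpolating with the bound in $X$ gives $\|u(t)-v\|_{X^{2\gamma}}\le C|t|^{1/2+\gamma}$. After decreasing $\rho_1$, Cauchy's estimate gives the bound on $\partial_tu$. ∎

Put $\tau_0=\rho_1T/2$. On the disc $|t-T|\le\tau_0$, the functions $\partial_tu$ and $\partial_t^2u$ are bounded in $X$. The equation then bounds $\Delta u$ in $L^\infty$. Consequently
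$$\mathbf Ju=(Ju,\partial_tu)\in\mathbb C^{r'},\qquad r'=r+d_u,$$
is bounded, Lipschitz in $t$ and $\frac12$-Hölder in $x$ on this disc, with uniform constants.

Let $(a',F')$ and $(a'',F'')$ be two models, with solutions $u'$ and $u''$ from the same $v\in B$. Define
$$H(x,\zeta,\zeta_0)=(F'-F'')(x,\zeta)-(a'-a'')(x)\,\zeta_0.$$
Then $w=u'-u''$ satisfies
$$a''\partial_tw=\Delta w+V\,Jw+H(x,\mathbf Ju'),\qquad w(0)=0,\qquad |V|\le C,\tag{S2}$$
where $V$ is the average of $\partial_\zeta F''$ over the segment from $Ju''$ to $Ju'$.

**Lemma S2.** *Suppose $|H_\ell|\le\varepsilon$ on $\mathbb T^d\times Z_{\rho/2}\times\{|\zeta_0|\le1\}$. Then*
$$\|w(t)\|_{C^1}\le C(\varepsilon+\ell^\gamma)\qquad(t\in\Sigma).$$
*If the second model is only assumed to satisfy (M1) and (M2), and $\varepsilon+\ell^\gamma$ is small enough, then $u''$ exists on $[0,T]$ and the bound holds there.*

*Proof.* Let $g=H(x,\mathbf Ju')$. The function $H$ is Lipschitz in $(\zeta,\zeta_0)$ and affine in $\zeta_0$. Lemma S1 therefore gives
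$$\|g\|_\infty\le C|t|^{\gamma-1/2},\qquad g_\ell=H_\ell(x,\mathbf Ju')+O(\ell^\gamma|t|^{\gamma-1/2}).$$
Since $\|g-g_\ell\|_{X^{-\gamma}}\le C\ell^\gamma\|g\|_{L^q}$, we obtain
$$\|g\|_{X^{-\gamma}}\le C(\varepsilon+\ell^\gamma)|t|^{\gamma-1/2}.$$
Apply Duhamel's formula to (S2) along a ray, in the space $X^{1+\gamma}$. The integral $\int_0^t(t-t')^{-1/2-\gamma}(t')^{\gamma-1/2}dt'$ is a finite constant. Hence (S1) and the singular Gronwall inequality [24] give the bound.

For the last assertion, the same estimate holds as long as $Ju''\in Z_{\rho/2}$. It keeps $Ju''$ in $Z_{\rho/4}$, so the solution continues to time $T$. ∎

Conditions (M1) and (M2) define a bounded, closed, convex subset of $L^2(\mathbb T^d)\times L^2(\mathbb T^d\times Z_\rho)$. Along a weakly convergent sequence, the mollified differences from the limit tend to zero locally uniformly, for each fixed $\ell$. By Lemma S2, a weak limit of models in $\mathcal M$ satisfies (M3), and the solutions converge in $C^1$ uniformly on $\Sigma\times B$. We call this *compactness of $\mathcal M$*.

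## S2. The final states explore an open set at every point

For the target model, put $\Theta(x,v)=\mathbf Ju(T,x;v)\in\mathbb R^{r'}$.

**Lemma S3.** *There are $c>0$ and $0<\rho_2<\rho/(4\sqrt r)$, independent of the target, such that the cubes $Q_x=\Theta(x,0)+[-\rho_2,\rho_2]^{r'}$ satisfy*
$$\mu\{v\in K:|\Theta(x,v)-\xi|\le\chi\}\ge c\chi^{r'}\qquad(x\in\mathbb T^d,\ \xi\in Q_x,\ 0<\chi\le1).$$

*Proof.* Linearize (2.1) about the solution with $v=0$:
$$a\,\partial_tw=\Delta w+V\,Jw.$$
Here $V$ is bounded and holomorphic in $t\in\Sigma$. Let $U(t,t')$ be the propagator.

*Step 1: $U(t',0)X$ is dense in $X$ for $0<t'<T$.* We use the following backward uniqueness theorem [25]. Let $\mathcal A$ be positive and self-adjoint on a Hilbert space $\mathcal H$, and let $\phi\in L^2(D(\mathcal A))\cap H^1(\mathcal H)$ satisfy $\|\phi'+\mathcal A\phi\|\le C\|\mathcal A^{1/2}\phi\|$. If $\phi$ vanishes at the final time, then it vanishes identically.

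Apply this to the adjoint equation in reversed time. Take $\mathcal A=1-a^{-1}\Delta$, and let $\mathcal H$ be the dual of $H^1$ for the pairing of $L^2(a\,dx)$. The hypothesis holds because $VJ:H^1\to L^2$ is bounded. Thus $U(t'',0)X$ is dense in $L^2$ for every $t''$.

For $t''<t'$, the map $U(t',t''):L^2\to X$ is bounded. This follows by applying (S1), Gronwall's inequality and Sobolev embedding with finitely many increasing Lebesgue exponents. So the closure of $U(t',0)X$ in $X$ contains $U(t',t'')\varphi$ for every smooth $\varphi$. Letting $t''\uparrow t'$ proves the claim.

*Step 2: $D_v\Theta(x_0,0)$ is onto for every $x_0$.* Suppose that
$$\lambda\cdot Jw(T,x_0)+\lambda_0\cdot\partial_tw(T,x_0)=0\tag{S3}$$
for all solutions starting at time $0$. For $T/2<t'<T$, the left side is continuous in $w(t')\in X$, by the argument of Lemma S1 applied to the linear equation. By Step 1, (S3) therefore holds for the solution with any smooth datum $w(t')=\varphi$.

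The symbols $1$, $ik$, $ik/|k|^2$, $\mathbf 1_{k=0}$ and $|k|^2$ are linearly independent. Hence we can choose $\varphi$ with $J\varphi(x_0)=0$ and $\Delta\varphi(x_0)=\lambda_0$. The function $y=\partial_tw$ is the mild solution of
$$a\,\partial_ty=\Delta y+V\,Jy+(\partial_tV)Jw,\qquad y(t')=a^{-1}\lambda_0+O(\operatorname{dist}(x,x_0)).$$

Let $t'\uparrow T$. Then $w(T)\to\varphi$ in $C^1$. Moreover $\|Jy(t)\|_\infty\le C(t-t')^{-(1+\gamma)/2}$, so $y(T)=S(T-t')y(t')+o(1)$ uniformly in $x$. The semigroup $S$ is positive, preserves constants, and converges uniformly to the identity on each Lipschitz function. Therefore
$$\lambda_0\cdot y(T,x_0)\ge|\lambda_0|^2/M-o(1),$$
and (S3) forces $\lambda_0=0$. Taking the same limit with an arbitrary smooth $\varphi$ gives $\lambda=0$.

*Step 3.* By compactness of $\mathcal M$ and $\mathbb T^d$, the maps $D_v\Theta(x,0)$ form a compact family of surjections. Trigonometric polynomials are dense in $X$. So there is one space $E$, spanned by finitely many $e_j$, with the following property. Each of these maps is invertible on some $r'$-dimensional subspace $E_x\subset E$, and the inverses are uniformly bounded.

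Decompose $v=y+y'+v_\perp$ orthogonally, with $y\in E_x$ and $y'\in E\ominus E_x$. The second derivatives of $\Theta$ in $v$ are bounded. By the inverse function theorem, there are $\varepsilon,\rho_2>0$ such that, whenever $\|y'\|_{C^s},\|v_\perp\|_{C^s}\le\varepsilon$, each $\xi\in Q_x$ is attained at some $y$ with $\|v\|_{C^s}\le R/2$. All points of $E_x$ within distance $c\chi$ of this $y$ belong to the required event.

The Gaussian density on $E$ is bounded below on bounded sets. The independent event $\|v_\perp\|_{C^s}\le\varepsilon$ has positive probability, because $v_\perp$ is a centred Gaussian vector in a separable subspace of $C^s$. Integration gives the bound. ∎

## S3. Few operators fit the data

We call $v_1,\dots,v_I\in K$ a *$\chi$-covering* if, for every $x$ and every $\xi\in Q_x$, some $i$ satisfies $|\Theta(x,v_i)-\xi|\le\chi$. Put $\Gamma=12+2d$.

**Proposition S4.** *There are $c_0,\theta_1\in(0,1)$ and $p_0,C_1\ge1$ such that the following holds for every integer $p\ge p_0$. Let $v_1,\dots,v_I$ be a $\chi$-covering, with $\chi=c_0$ for $\mathcal M_P$ and $\chi=c_0p^{-2}$ for $\mathcal M$. Then the models satisfying*
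$$\max_{i\le I}\|\mathcal G'(v_i)-\mathcal G(v_i)\|_{L^2}\le e^{-\Gamma p}$$
*can be divided into groups of diameter at most $C_1e^{-\theta_1p}$ in the norm $\sup_B\|\cdot\|_{C^1}$. The number of groups is at most $\exp(CIp)$ for $\mathcal M_P$, and at most $\exp(CIp^{6d+2})$ for $\mathcal M$.*

*Proof.* Set $\ell=e^{-4p}$ and $\eta=\ell^{1/2}=e^{-2p}$. Take two models that satisfy the fit condition, and use the notation of (S2).

*Step 1: the equation at the final time.* Let $y$ be the difference of any two of the final states $u_i(T)$, $u_i'(T)$, $u_i''(T)$. Since $e^{-\Gamma p}=\ell^{3+d/2}$, we have $|\Delta y_\ell|+|Jy_\ell|\le C\ell$. Hölder continuity then gives $|Jy|\le C\eta$.

Subtract the equations for $u_i'$ and $u_i$ at time $T$, and mollify. This gives
$$\mathbf Ju_i'(T,x)=\Phi_x(\Theta(x,v_i))+O(\eta),\tag{S4}$$
where
$$\Phi_x(\zeta,\zeta_0)=\Big(\zeta,\ (a'_\ell)^{-1}\big[a_\ell\zeta_0+(F'-F)_\ell(x,\zeta)\big]\Big).$$
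The map $\Phi_x$ is biholomorphic on $Z_\rho\times\mathbb C^{d_u}$. Both it and its inverse are uniformly Lipschitz for $\zeta\in Z_{\rho/2}$. Define
$$\widetilde H(x,\xi)=H_\ell(x,\Phi_x(\xi)),\qquad m=\max_x\max_{\xi\in Q_x}|\widetilde H(x,\xi)|.$$
Mollifying (S2) at time $T$ and using (S4), we find
$$|\widetilde H(x,\Theta(x,v_i))|\le C|\partial_tw_i(T,x)|+C\eta.\tag{S5}$$

We will choose the groups so that $m\le Ce^{-cp}$ for any two models in the same group. This suffices. Indeed, the two-constants theorem, applied in each variable and along chains of polydiscs, extends the bound from $Q_x$ to any fixed compact subset of $Z_\rho\times\mathbb C^{d_u}$, with a smaller $c$. Lemma S2 then bounds the diameter.

*Step 2: the class $\mathcal M_P$.* Here $\widetilde H(x,\cdot)$ is a polynomial of bounded degree. On bounded sets, $\widetilde H$, its gradient and $H_\ell$ are therefore at most $Cm$. Take $(x_0,\xi)$ attaining $m$, and take $i$ from the covering property. If $c_0$ is small, (S5) gives
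$$m\le C|\partial_tw_i(T,x_0)|+C\eta.\tag{S6}$$
Lemma S2 and Cauchy's estimate give $\|\partial_tw_i(T)\|_{C^1}\le C(m+\ell^\gamma)$.

Fix an $h$-net $\{x_l\}$ of the torus. Group the models according to the values $\partial_tu_i'(T,x_l)$, rounded to precision $\eta$. Within a group, (S6) becomes
$$m\le C\eta+Ch(m+\ell^\gamma).$$
For a small constant $h$, this gives $m\le C\ell^\gamma$. There are at most $\exp(CIp)$ groups.

*Step 3: the class $\mathcal M$.* Now $H_\ell$ can be exponentially larger than $m$ away from the cubes, so we argue locally. Put $\tau=p^{-6}$ and $h=\varepsilon_0^2\tau$, where the small constant $\varepsilon_0$ is chosen below. Take an $h$-net $\{x_l\}$ with $O(h^{-d})$ points.

Group the models according to the first $Cp$ Taylor coefficients of $z\mapsto Ju_i'(T+\tau_0z,x_l)$, each rounded to precision $c\eta$. There are at most $\exp(CIp^{6d+2})$ groups. Within a group,
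$$|Jw_i(t,x_l)|\le\eta\qquad\text{for }|t-T|\le\tau_0/2.\tag{S7}$$

Suppose that $m\ge e^{-p}$. We claim that
$$|\widetilde H(x,\xi)|\le Cm\qquad\text{for complex }\xi\text{ with }\operatorname{dist}(\xi,Q_x)\le p^{-2}.\tag{S8}$$
To see this, truncate the tensor Chebyshev series of $\widetilde H(x,\cdot)$ on $Q_x$ at degree $Cp$. The error is at most $e^{-p}$ on a fixed complex neighbourhood of $Q_x$. The polynomial is at most $2m$ on $Q_x$. By Bernstein's growth inequality, it is at most $2m(1+C/p)^{Cp}$ within distance $p^{-2}$. This proves (S8).

Cauchy's estimate now bounds the gradient of $\widetilde H(x,\cdot)$ by $Cp^2m$ within distance $p^{-2}/2$ of $Q_x$. So (S6) again holds when $c_0$ is small, for some $x_0$ and $i$ with $\operatorname{dist}(\Theta(x_0,v_i),Q_{x_0})\le c_0p^{-2}$. Write $w=w_i$, and for $1\le k\le6p+1$ put
$$D_k=\{t\in\mathbb C:|t-T|\le k\tau\}\times\{|x-x_0|\le k\tau\},\qquad N_k=\sup_{D_k}|Jw|.$$

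These sets have radius $O(p^{-5})$. By (S4) and Hölder continuity, the point $\Phi_x^{-1}(\mathbf Ju_i'(t,x))$ lies within $c_0p^{-2}+O(p^{-5/2})$ of $Q_x$ on them. Hence (S8) gives $|H_\ell(x,\mathbf Ju_i')|\le Cm$ there.

Mollify (S2) and apply Cauchy's estimate in $t$. Since $\ell\le\tau$ and $\eta\le m$, we obtain
$$|Jw_\ell|\le N_{k+2},\qquad|\Delta w_\ell|\le C(\tau^{-1}N_{k+2}+m)\qquad\text{on }D_{k+1}.$$
At each fixed time we use the interior estimate
$$[\nabla y]_{C^{1/2}(B(x,\tau/2))}\le C\big(\tau^{-1/2}\|\nabla y\|_{L^\infty(B(x,\tau))}+\tau^{1/2}\|\Delta y\|_{L^\infty(B(x,\tau))}\big).$$
Apply it to $w_\ell$ and to its potential $\psi$, whose Laplacian is $\bar w-w_\ell$. For $(t,x)\in D_k$, this gives
$$[Jw_\ell(t)]_{C^{1/2}(B(x,\tau/2))}\le C\tau^{-1/2}(N_{k+2}+\tau m).$$
Compare $x$ with the nearest point of the net. By (S7) and $|Jw-Jw_\ell|\le C\eta$,
$$N_k\le C\eta+C\varepsilon_0(N_{k+2}+\tau m).$$

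Take $C\varepsilon_0\le1/2$ and iterate $3p$ times. Since $2^{-3p}\le\eta$ and $N_{6p+1}\le C$, we get $N_1\le C\eta+C\varepsilon_0\tau m$. Also $|\partial_tw(T,x_0)|\le N_1/\tau$. Thus (S6) gives
$$m\le C\eta/\tau+C\varepsilon_0m,$$
with $C$ independent of $\varepsilon_0$. For small $\varepsilon_0$ this implies $m\le Cp^6e^{-2p}$, which contradicts $m\ge e^{-p}$ when $p\ge p_0$. Hence $m<e^{-p}$. ∎

## S4. From most inputs to all inputs

Let $\Lambda_j$, $j\ge1$, be a smooth Littlewood–Paley partition of the identity with even nonnegative symbols. Then
$$\|\Lambda_jy\|_X\le C2^{-\gamma j}\|y\|_{C^s}.$$
We fix the constant $C_0$ of Section 2.1 so that, for all $y,v\in K$,
$$\|y\|_X+\sum_j2^{\gamma j/2}\|\Lambda_j(v-y)\|_X\le C_0R/2.$$

**Lemma S5.** *Let $f$ be holomorphic on the complex $\rho'$-neighbourhood of $B$, with values in a Banach space and $\|f\|\le M'$. If*
$$\mu\{v\in K:\|f(v)\|\le\varepsilon\}\ge4/5,$$
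*then $\sup_K\|f\|\le C\varepsilon^{\theta_2}$. The constants $C,\theta_2>0$ may also depend on $\rho'$ and $M'$.*

*Proof.* Fix $v\in K$. For an input $y$ and $|z|<1$, define
$$y_z=y+\sum_{j\ge1}(1-z)^{\lambda j}\Lambda_j(v-y).$$
This curve is holomorphic, and $y_0=v$. The factor $(1-z)^{\lambda j}$ has modulus at most $2^{\lambda j}$, and its imaginary part has modulus at most $\frac\pi2\lambda j2^{\lambda j}$. Choose $\lambda\le\gamma/2$ small. Then for every $y\in K$, the real part of $y_z$ lies in $B$ and its imaginary part has norm less than $\rho'$.

Now let $y\sim\mu$ and $z\in[1-2\varepsilon_1,1-\varepsilon_1]$. The trigonometric coefficients of $y_z$ are independent and equal
$$(1-t_j)\sigma_j\xi_j+t_j\langle v,e_j\rangle,\qquad 0\le t_j\le(2\varepsilon_1)^{c\lambda\log(2+|k_j|)}.$$
The total variation distance between the law of $y_z$ and $\mu$ is at most $C\sum_jt_j(1+R/\sigma_j)$. Since $\sigma_j$ has a polynomial lower bound, this is at most $1/10$ for a small constant $\varepsilon_1$.

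For each such $z$, the event that $y\in K$ and $\|f(y_z)\|\le\varepsilon$ therefore has probability at least $3/5$. By Fubini's theorem, there is $y\in K$ such that $\|f(y_z)\|\le\varepsilon$ on a compact set $Y\subset[1-2\varepsilon_1,1-\varepsilon_1]$ of length at least $\varepsilon_1/2$.

The logarithmic capacity of $Y$ is at least $\varepsilon_1/8$. So the harmonic measure of $Y$ at $0$, in the unit disc with $Y$ removed, is at least some $\theta_2(\varepsilon_1)>0$. The two-constants theorem [26], applied to the subharmonic function $\log\|f(y_z)\|$, gives $\|f(v)\|\le C\varepsilon^{\theta_2}$. ∎

## S5. Proofs of Theorem 4.1 and Corollary 4.2

**The error bounds.** Set $\alpha=1$ in case (a). In case (b), note that $1/\alpha=2r'+10d+2$. We may assume that $n$ is large. Consider the integers $p$ with $p_0\le p\le p_n=\lfloor c_1n^\alpha\rfloor$, where $c_1$ is a small constant, and let $\chi$ be as in Proposition S4. Split the sample into two halves, the second of size $\lceil n/2\rceil$.

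*First half.* Choose a net of pairs $(x_j,\xi_j)$ with $\xi_j\in Q_{x_j}$, of spacing $c\chi^2$ in $x$ and $c\chi$ in $\xi$. It has $I\le C\chi^{-r'-2d}$ elements. Define the cells
$$\mathcal C_j=\{v\in K:|\Theta(x_j,v)-\xi_j|\le\chi/3\}.$$
By Hölder continuity, any choice of one input from each cell is a $\chi$-covering. By Lemma S3 and Chernoff's bound, with probability at least $1-Ce^{-cn^\alpha}$, every cell for every $p$ contains at least $cn\chi^{r'}$ samples of the first half. Fix a first half with this property.

Suppose that $\mathcal L_n(\mathcal G')\le e^{-(\Gamma+1)p}$. After increasing $p_0$, each cell contains a sample at which the error of $\mathcal G'$ is at most
$$C\chi^{-r'/2}\mathcal L_n(\mathcal G')\le e^{-\Gamma p}.$$

There are at most $n^I$ ways to select one sample from each cell. Apply Proposition S4 to every selection. The logarithm of the total number of groups is at most $I\log n+Cp^{1/\alpha}$. This is at most $n/800$ if $c_1$ is small and $n$ is large. Choose a representative $\widetilde{\mathcal G}$ of each group. The representatives depend only on the first half.

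*Second half.* Put $\varepsilon_p=2C_1e^{-\theta_1p}$. Call a representative *bad* if the set
$$\{v\in K:\|\widetilde{\mathcal G}(v)-\mathcal G(v)\|_{L^2}>\varepsilon_p\}$$
has measure at least $1/10$. By Hoeffding's inequality, this set then contains at least $n/40$ samples of the second half, except with probability $e^{-n/400}$. By a union bound, this holds for all $p$ and all bad representatives, except with probability $ne^{-n/800}$.

On that event, every member of a group with a bad representative has
$$\mathcal L_n\ge\varepsilon_p/(2\sqrt{40})>e^{-(\Gamma+1)p}.$$
So the representative of $\mathcal G'$ is not bad. Since $\mu(K)\ge9/10$, Lemma S5 applies to $\widetilde{\mathcal G}-\mathcal G$. We conclude that
$$\sup_K\|\mathcal G'-\mathcal G\|_{L^2}\le Ce^{-cp}.$$
Interpolation with the uniform bound in $C^{1,\gamma}$ gives the same estimate in $C^1$, with a smaller $c$.

For a given $\mathcal G'$, take the largest $p\le p_n$ with $\mathcal L_n(\mathcal G')\le e^{-(\Gamma+1)p}$. If there is no such $p\ge p_0$, the assertion follows from uniform boundedness. This proves both error bounds. The event that they hold is measurable, because the class is separable in $C(K;C^1)$.

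**Exact recovery in (a).** Fix a first half as above, and let $\mathcal S$ be the set of operators in $\mathcal M_P$ that fit it exactly. Here $\chi$ and $I$ do not depend on $p$, so Proposition S4 applies for every $p\ge p_0$. Hence, for every $\varepsilon\in(0,1)$, the set $\mathcal S$ has an $\varepsilon$-net in $\sup_B\|\cdot\|_{C^1}$ with at most $C_n\varepsilon^{-D}$ elements. The exponent $D$ does not depend on $n$.

Fix an integer $k>2D$. With probability at least $1-Ce^{-cn}$, the second half has at least $k$ samples in $K$. It is therefore enough to show that, for $k$ independent samples $y_1,\dots,y_k$, the following event has probability zero: all $y_i$ lie in $K$, and some $f=\mathcal G'-\mathcal G\not\equiv0$ with $\mathcal G'\in\mathcal S$ vanishes at all of them.

Such an $f$ is analytic, and the span of the $e_j$ is dense in $X$. So some coordinate derivative of $f$ is nonzero at $y_i$; take one of least order. This gives a scalar function $g_i$, which is a trigonometric coefficient of a coordinate derivative of $f$, together with an index $j_i$ and an integer $L$, such that
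$$g_i(y_i)=0,\qquad|\partial_{j_i}g_i(y_i)|\ge1/L.$$
There are countably many choices of the indices and of $L$. We fix one and let constants depend on it.

Replace $\mathcal G'$ by a nearest element of the net. All derivatives of the operators are uniformly bounded and $K\subset\frac12B$. By interpolation, each fixed derivative changes on $K$ by at most $C\sqrt\varepsilon$. For small $\varepsilon$, the new functions therefore satisfy
$$|\tilde g_i(y_i)|\le C\sqrt\varepsilon,\qquad|\partial_{j_i}\tilde g_i(y_i)|\ge1/(2L).$$

Since $\partial_{j_i}^2\tilde g_i$ is bounded, these two conditions define a set of length $O(\sqrt\varepsilon)$ on each segment of $K$ parallel to $e_{j_i}$. They therefore have probability $O(\sqrt\varepsilon)$. A union bound over the net gives $O(\varepsilon^{k/2-D})$, which tends to zero with $\varepsilon$. ∎

**Proof of Corollary 4.2.** Let $t_k$ be the hat functions of a fine periodic triangulation. They are ReLU networks. Replace $a$ and $F$ by $\sum_ka_kt_k(x)$ and $\sum_kt_k(x)b_k(\zeta)$, where $a_k$ and $b_k$ are the $t_k$-weighted averages of $a$ and $F$ in $x$.

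If $F$ has degree at most $P$, then so do the $b_k$. Otherwise, use the Oka–Weil theorem to approximate each $b_k$ by a real polynomial on the compact convex set $\overline{Z_{\rho/2}}$.

These networks satisfy (M1) and (M2) with $(2M,\rho/2)$ in place of $(M,\rho)$, and they converge weakly to the target. By Lemma S2, their solutions converge uniformly. They therefore eventually belong to $\mathcal M'$ and have training error at most $\delta+\varepsilon$ against the noisy labels.

Any network with this property has $\mathcal L_n\le2\delta+\varepsilon$. The target also lies in $\mathcal M'$, so Theorem 4.1 applies. ∎

## S6. Proof of Theorem 4.3

By Section 5, Burgers' equation belongs to some $\mathcal M_2$, so Lemma S1 applies. Fix the training set, and put $e(v)=\mathbb E\|\widehat{\mathcal G}(v)-\mathcal G(v)\|_{L^2}$. Isotropy gives
$$\Pi(v)=\Pi(v')\quad\Longrightarrow\quad\|\mathcal G(v)-\mathcal G(v')\|_{L^2}\le e(v)+e(v').\tag{S9}$$

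*Step 1: two directions orthogonal to the training inputs.* Let $\mathcal Y(v)\in\mathbb C\cong\mathbb R^2$ be the first Fourier coefficient of $\mathcal G(v)$. Duhamel's formula gives
$$\mathcal Y(v)=e^{-\kappa T}\hat v_1-\frac i2\sum_k\beta_k\hat v_{k+1}\hat v_{-k}+O(\|v\|_X^3),$$
where
$$\beta_k=\int_0^Te^{-\kappa(T-t)-\kappa(k^2+(k+1)^2)t}\,dt\ge c(1+|k|)^{-2}.$$

For $k=3,6,\dots,12n$, let $P_k$ be the $L^2$ projection onto the plane spanned by $\cos(k+1)x$ and $\sin(k+1)x$. Let $E$ be the sum of these $4n$ planes. Let $W\subset E$ consist of the directions along which the first $n$ components of $\Pi$ are constant. Its codimension in $E$ is at most $n$, so
$$\sum_k\|P_{E\ominus W}P_k\|_{\mathrm{HS}}^2\le n.$$
Hence $P_kP_WP_k\ge\frac34P_k$ for some $k$. It follows that $W$ contains two functions of bounded $L^2$ norm whose Fourier coefficients at $k+1$ are $1$ and $i$. Multiply them by $cn^{-3}$ to obtain $h_1,h_2\in W\cap\frac12K$. Put $h_0=cn^{-3}\cos kx\in K$.

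Define
$$f(v)=\det\big(D\mathcal Y(v)h_1,\ D\mathcal Y(v)h_2\big).$$
This function extends holomorphically to the complex $\rho_1/2$-neighbourhood of $B$, with a bound independent of $n$.

Every $h\in E$ has $\hat h_1=\hat h_{1-k}=0$. Hence
$$D\mathcal Y(0)h=0,\qquad D^2\mathcal Y(0)[2\cos kx,h]=-i\beta_k\hat h_{k+1}.$$
Thus $f(th_0)=\vartheta t^2+O(t^3)$, with $|\vartheta|\ge cn^{-16}$ and a remainder uniform in $n$. Taking $t=c|\vartheta|$ gives
$$\sup_K|f|\ge cn^{-48}.\tag{S10}$$

*Step 2: a small mean error makes $f$ small.* Let $\delta>0$ satisfy $\int e\,d\mu\le\delta$. We may assume that $\sqrt\delta\le cn^{-b}$ for a small $c$, since otherwise the required bound on $\delta$ already holds. For $y\in[0,1]^2$, put
$$v_y=v+\sqrt\delta\,(y_1h_1+y_2h_2).$$
This shift has small Cameron–Martin norm, so the law of $v_y$ is within $10^{-3}$ of $\mu$ in total variation. By Markov's inequality and Fubini's theorem, for all $v$ in a subset of $K$ of measure at least $4/5$, the set
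$$Y_v=\{y\in[0,1]^2:e(v_y)\le1000\,\delta\}$$
has area at least $1/2$.

Fix such a $v$. The function $Q(y)=|\mathcal Ev_y|^2$ is a polynomial of degree at most two. We claim that there are $y,y'\in Y_v$ with $Q(y)=Q(y')$ and $|y-y'|\ge c$, where $c$ is an absolute constant.

This is clear if $Q$ is constant. Otherwise, rescale $Q$ so that $\max_{[0,1]^2}|\nabla Q|=1$. Since $\nabla Q$ is affine, $\int_{Y_v}|\nabla Q|\ge c$. The range of $Q$ has length at most $\sqrt2$. By the coarea formula, some level set meets $Y_v$ in a set of length at least $c$. A conic has length $O(t)$ in any disc of radius $t$, so this set has diameter at least $c$. This proves the claim.

Since $h_1,h_2\in W$, we have $\Pi(v_y)=\Pi(v_{y'})$. By (S9) and Taylor's formula,
$$\Big|\sum_{j=1}^2(y_j-y_j')\,D\mathcal Y(v)h_j\Big|\le C\sqrt\delta.$$
Thus the smaller singular value of the matrix defining $f(v)$ is $O(\sqrt\delta)$. The larger one is bounded, so $|f(v)|\le C\sqrt\delta$.

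Lemma S5 now gives $\sup_K|f|\le C\delta^{\theta_2/2}$. Together with (S10), this yields $\delta\ge cn^{-96/\theta_2}$. The theorem follows with $\beta=\max(2b,\,96/\theta_2)$. ∎
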